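\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimal importance sampling for risk measures]{Attainable accuracy and sample size in importance sampling for risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean of a non-negative random variable can be computed without error by a suitable change of measure. This paper asks what the best change of measure achieves for a risk measure that is estimated through the weighted empirical measure. For a law invariant coherent risk measure, the worst-case relative error of the best sampler equals one at every sample size, unless the risk measure is dominated by an associated Orlicz norm. For every spectral risk measure we compute the limit of this error exactly and show that no unbiased particle method improves on it. We also determine the required sample size, up to absolute constants and the usual Monte Carlo term. The Wang transform lies at the boundary of the Monte Carlo rate, whereas for the proportional hazard transform no sample size suffices for all losses. For the latter we characterize the loss distributions for which some sampler yields the moderate deviation principle.
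\end{abstract}

\maketitle

\section{Introduction}
The design of importance sampling algorithms starts from the fact that a perfect algorithm exists. For a probability, or the mean of a non-negative variable, there is a change of measure with zero variance. It is rarely available, but it shows that efficient simulation is possible and it tells the designer what to approximate.

A risk measure is usually estimated by evaluating it at the weighted empirical measure of the sample. Glynn \cite{Glynn} studied this estimator for quantiles. Hult and Svensson \cite{HS} proved central limit theorems for Value-at-Risk and Expected Shortfall, and showed for regularly varying losses that good algorithms for tail probabilities lead to a bounded asymptotic relative variance. Nyquist \cite{Nyquist} added moderate deviation principles, and large deviations of the weighted measure are treated in \cite{HN}. Asymptotic variances also guide the more recent algorithms of Deo and Murthy \cite{DM} for Expected Shortfall and of Bettels and Weber \cite{BW} for distortion risk measures. It is pointed out in \cite{Nyquist} that these estimators are biased, so that the variance loses its status as the natural criterion of efficiency. Two questions follow. For which risk measures does an efficient sampler exist at all, and which quantity determines the sample size?

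This paper answers both questions in a minimax sense. The sampler may depend on the loss distribution in any way, as the zero-variance measure does, and we consider the least favorable loss. Judged by variance, all spectral risk measures are easy: the linearized estimator can always be given relative variance at most $2/n$. The actual error behaves very differently.

Theorem \ref{thm:orlicz} shows that, for a law invariant coherent risk measure, the optimal relative error equals one for all $n$ unless the risk measure is dominated by the Orlicz norm with the same fundamental function. For spectral risk measures, Theorem \ref{thm:limit} gives the exact limit of the optimal error as $n\to\infty$. The limit can be any number in $[0,1]$. It does not change if independent sampling is replaced by an arbitrary unbiased weighted particle system, so stratification, adaptation and splitting do not help.

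The main result, Theorem \ref{thm:main}, identifies an explicit function $\Lambda(\eps)$ of the spectrum which is the sample size needed for relative error $\eps$, up to absolute constants and the additive term $\eps^{-2}\log(1/\delta)$ for confidence $1-\delta$. The spectrum is arbitrary, and of the loss we assume only that it is non-negative with finite risk. The bound is attained by a mixture of conditional laws. In mean, it is also attained by a mixture of any algorithms that have bounded relative error for tail probabilities.

It follows that Expected Shortfall and the Wang transform \cite{Wang00} can be computed at rate $n^{-1/2}$ uniformly over all losses, and that the Wang transform is a boundary case. For the proportional hazard transform \cite{Wang95} the optimal error is one for every $n$. For that risk measure we also fix the loss, and Theorem \ref{thm:mdp} gives a necessary and sufficient condition for the existence of a sampler under which limit theorems of the type in \cite{HS,Nyquist} hold.

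The closest results on necessary sample sizes that we know of are those of Chatterjee and Diaconis \cite{CD}, for expectations under a given sampler, and of Coste and Goldman \cite{CG}, for the Wasserstein error with densities bounded above and below. Optimal estimation of Expected Shortfall from unweighted data is studied in \cite{BE}. Mixtures of sampling distributions are a standard device \cite{Hesterberg}. They are taken over quantile levels in \cite{BW} and over conditional laws in \cite{BM}. The integral in Theorem \ref{thm:limit} is a variant of the one by which Lorentz \cite{Lorentz} decided when a Lorentz space is an Orlicz space, and our least favorable losses resemble the test functions of Montgomery-Smith \cite{MS}. See \cite{FW} for the role of these spaces in risk measurement. Our lower bounds concern the risk measure evaluated at one unbiased weighted measure, which is the estimator of \cite{HS,Nyquist}. We make no claim about other estimators, such as nested ones.

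Section \ref{sec:prel} fixes notation and collects the inequalities that are used. Section \ref{sec:acc} deals with the attainable accuracy, and Section \ref{sec:size} with the sample size and moderate deviations. Four lemmas from Section \ref{sec:size} are proved in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
The letters $c,C$ denote positive constants, absolute unless otherwise stated, and $\asymp$ denotes equality up to such factors. A \emph{loss} is a probability measure $\mu$ on $[0,\infty)$. Its tail is $T(t)=\mu(t,\infty)$, and $T^{-1}(u)=\inf\{t\ge0\colon T(t)\le u\}$. For $k\ge0$ the interval $I_k=(2^{-k-1},2^{-k}]$ is called \emph{scale} $k$.

A \emph{distortion} is a continuous, concave, non-decreasing function $g\colon[0,\infty)\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its left derivative $\varphi$ is the \emph{spectrum}, and the associated spectral risk measure is
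\[
\rho_g(T)=\int_0^\infty g(T(t))\,dt=\int_0^1T^{-1}(u)\varphi(u)\,du .
\]
Expected Shortfall at level $p$ corresponds to $g(u)=(u/p)\wedge1$. In view of Kusuoka's representation \cite{Kusuoka}, by a \emph{law invariant coherent risk measure} we mean a supremum $\rho=\sup_{g\in\mathcal G}\rho_g$ over a family of distortions. Only losses with $0<\rho(T)<\infty$ are considered. Note that $\rho(T)$ is at least the mean of $\mu$.

Let $m$ be the measure on $(0,1]$ with $m[u,\infty)=\varphi(u)$, and put $\kappa(dy)=y\,m(dy)$ and $\gamma(u)=g(u)/u$. Then $g(u)=\int(u\wedge y)\,m(dy)$, $\kappa$ is a probability measure, $\kappa(0,u]\le g(u)$, $\varphi\le\gamma$, and $\gamma$ is non-increasing. If $S\ge0$ has mean $u$, then
\begin{equation}\label{eq:jensen}
g(u)-\E g(S)=\int b(y)\,m(dy),\qquad
b(y)=\begin{cases}\E(y-S)_+,&y\le u,\\ \E(S-y)_+,&y\ge u.\end{cases}
\end{equation}

\subsection{Weighted empirical measures}
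A \emph{sampler} for $\mu$ is the law of a non-negative pair $(X,W)$ such that $\E[W\one\{X>t\}]=T(t)$ for all $t\ge0$. This includes changes of measure on an underlying path space. Independent copies of the pair give
\[
T_n^w(t)=\frac1n\sum_{i=1}^nW_i\one\{X_i>t\}.
\]
More generally, a \emph{particle scheme} of size $n$ consists of non-negative pairs $(X_i,w_i)$, $i\le n$, with arbitrary dependence, such that $\hat T(t)=\sum_iw_i\one\{X_i>t\}$ has mean $T(t)$ for all $t\ge0$. We write $Z$ for the ratio $\rho(T_n^w)/\rho(T)$ or $\rho(\hat T)/\rho(T)$, and define
\[
e_n(\rho)=\sup_\mu\ \inf_{\text{samplers}}\E|Z-1|,\qquad
e_n^*(\rho)=\sup_\mu\ \inf_{\text{schemes}}\E|Z-1| .
\]
Then $e_n^*\le e_n\le1$. For the last inequality, draw $X$ from $\mu$ with $W=1/\eta$ with probability $\eta$, and let $W=0$ otherwise. This gives $\E Z\le n\eta$, and $\eta$ is arbitrary.

In the rest of this subsection $\rho=\rho_g$. For upper bounds we write the loss as $T^{-1}(U)$ with $U$ uniform on $(0,1]$. A \emph{rank sampler} is a pair $(U,W)$, $W\ge 0$, such that $A\mapsto\E[W\one\{U\in A\}]$ is Lebesgue measure on $(0,1]$. For instance, $U$ may have a positive density $q$, with $W=1/q(U)$. Then $(T^{-1}(U),W)$ is a sampler, and $T_n^w(t)=S(T(t))$, where
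\[
S(u)=\frac1n\sum_{i=1}^nW_i\one\{U_i<u\}.
\]
Let $\pi$ be the image under $T$ of the probability measure $g(T(t))\,dt/\rho_g(T)$, and set
\[
a_k=\pi(I_k),\qquad \tilde a_k=\sum_{j\le k}2^{j-k}a_j,\qquad H(v)=\int_{u>v}\frac{\pi(du)}u .
\]
Thus $a_k$ is the share of the risk that is due to scale $k$. We have $\sum_k\tilde a_k=2$, the function $H$ is a probability density, and $H\le2^{k+1}\tilde a_k$ on $I_k$. By concavity,
\begin{equation}\label{eq:lin}
Z=\int\frac{g(S(u))}{g(u)}\,\pi(du)\le1+L,\qquad L=\int\frac{\varphi(u)}{g(u)}(S(u)-u)\,\pi(du).
\end{equation}
The linearization $L$ is a centered mean of independent copies of a variable that lies between $0$ and $WH(U)$. In particular, the density $q=(1+H)/2$ gives $\Var L\le2/n$ for every $g$ and every loss.

For lower bounds we use \emph{staircase losses}. Given levels $1\ge u_1>\dots>u_l>u_{l+1}=0$ and weights $\pi_i>0$ with sum one, let $x_0=0$ and $x_i=x_{i-1}+\pi_i/g(u_i)$. Let $T=u_i$ on $[x_{i-1},x_i)$ and $T=0$ on $[x_l,\infty)$. For a particle scheme, denote by $\Delta_i$ the total weight at $x_i$, by $n_i$ the expected number of particles at $x_i$, and put $S_i=\sum_{j\ge i}\Delta_j$. Unbiasedness implies that no other positive point carries weight. Hence
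\begin{equation}\label{eq:stair}
Z=\sum_i\pi_i\frac{g(S_i)}{g(u_i)},\qquad \E S_i=u_i,\qquad\sum_in_i\le n .
\end{equation}
The relative bias at step $i$ is $B_i=1-\E g(S_i)/g(u_i)\ge0$.

\subsection{Deviation inequalities}
Let $\bar Y$ be the mean of $n$ independent copies $Y_i$ of a variable $Y\ge0$. The inequality $e^{-x}\le1-x+x^2/2$, $x\ge0$, and Chernoff's method give
\begin{equation}\label{eq:lower}
\Prob(\bar Y\le\E Y/2)\le\exp\{-n(\E Y)^2/(8\E Y^2)\}.
\end{equation}
If $Y\le b$, Bernstein's inequality \cite[Chapter 2]{BLM} yields
\begin{equation}\label{eq:bern}
\|\bar Y-\E Y\|_q\le C\bigl(\sqrt{bq\,\E Y/n}+bq/n\bigr),\qquad q\ge2 .
\end{equation}
If $\E Y\le1$, then by Feige's inequality \cite[Theorem 1]{Feige},
\begin{equation}\label{eq:feige}
\Prob(\bar Y<\E Y+1/n)\ge1/13 .
\end{equation}
Suppose that $V$ is a function of $n$ independent samples and $0\le V-V^{(i)}\le Y_i/n$, where $V^{(i)}$ does not depend on sample $i$. The Efron--Stein and bounded differences inequalities \cite[Theorems 3.1 and 6.2]{BLM} give
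\begin{equation}\label{eq:conc}
\Var V\le\E Y^2/n,\qquad\Prob(|V-\E V|>x)\le2e^{-2nx^2/b^2}\ \text{ if }Y\le b.
\end{equation}

Finally, $\{\xi_n\}$ is said to satisfy the \emph{moderate deviation principle} (MDP) with variance $\sigma^2$ if the following holds. For every sequence $\lambda_n\to\infty$ with $\lambda_n=o(\sqrt n)$, the variables $\sqrt n\,\xi_n/\lambda_n$ satisfy the large deviation principle with speed $\lambda_n^2$ and rate function $z^2/(2\sigma^2)$. For $\sigma=0$ the rate is zero at the origin and infinite elsewhere. Centered means of bounded, independent and identically distributed variables satisfy the MDP, and large deviation principles are preserved under exponential equivalence \cite[Theorems 3.7.1 and 4.2.13]{DZ}.

\section{Attainable accuracy for weighted empirical measures}\label{sec:acc}
We first decide for which risk measures any uniform accuracy can be attained. Let $\rho=\sup_{g\in\mathcal G}\rho_g$ and let $f=\sup_{g\in\mathcal G}g$ be its fundamental function, so that $f(u)$ is the risk of a unit loss occurring with probability $u$. Since $f$ is non-decreasing and $f(u)/u$ is non-increasing, $f$ is continuous on $(0,\infty)$. We assume $f(0+)=0$, which excludes only risk measures comparable to the essential supremum. Define $\Phi(x)=0$ for $x<1$, and
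\[
\Phi(x)=\frac1{\min\{v\colon xf(v)\ge1\}},\quad x\ge1,\qquad
\|\mu\|_\Phi=\inf\Bigl\{s>0\colon\int\Phi(x/s)\,\mu(dx)\le1\Bigr\}.
\]
The function $\int_0^x\Phi(t)t^{-1}dt$ is convex and lies between $\Phi(x/2)$ and $\Phi(x)$. Hence $\|\cdot\|_\Phi$ is an Orlicz norm up to a factor two.

\begin{theorem}\label{thm:orlicz}
If there is a finite $D$ such that $\rho(T)\le D\|\mu\|_\Phi$ for all losses, then $e_1(\rho)<1$. Otherwise $e_n(\rho)=e_n^*(\rho)=1$ for all $n$.
\end{theorem}

\begin{proof}
Suppose that the inequality holds, with $D\ge1$. Let $s=\rho(T)/(2D)$ and $\eta\in(0,1)$. Since $s<\|\mu\|_\Phi$, there is a function $0\le b\le1$, vanishing on $[0,s)$, with $\int b(x)\Phi(x/s)\,\mu(dx)=1-\eta$. With probability $1-\eta$, draw $X$ from the normalization of $b(x)\Phi(x/s)\mu(dx)$ and put $W=1/\Phi(X/s)$. With probability $\eta$, draw $X$ from $\mu$ and put $W=(1-b(X))/\eta$. This is a sampler. The estimate $\rho(T_1^w)=Xf(W)$ equals $s$ in the first case and is at most $X$ in the second. Therefore $\E|Z-1|\le1-1/(2D)+2\eta$, and $e_1\le1-1/(2D)$.

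Conversely, suppose that $e_n^*<1-2\eta$ for some $n$ and $\eta>0$. Every loss then has a scheme with $\E(Z\wedge1)\ge2\eta$, and hence $\Prob(Z\ge\eta)\ge\eta$. Let $s>\|\mu\|_\Phi$ and $M=\eta\rho(T)/(ns)$, and assume $M\ge1$. Distortions are subadditive, so $\rho(\hat T)\le\sum_iX_if(w_i)$. On $\{Z\ge\eta\}$ some particle thus satisfies $X_if(w_i)\ge Ms$. For this particle $X_if(w_i/M)\ge s$, which means that $w_i\Phi(X_i/s)\ge M$. The sum $\sum_iw_i\Phi(X_i/s)$ has mean at most one, so $\eta\le1/M$. In all cases $M\le1/\eta$, and therefore $\rho(T)\le n\eta^{-2}\|\mu\|_\Phi$.
\end{proof}

For spectral risk measures the attainable accuracy can be computed exactly. For $\theta\in(0,1)$ let
\[
\tau_\theta(u)=\max\{v\colon\gamma(v)\ge\theta\gamma(u)\},\qquad J(\theta)=\int_0^1\frac{du}{\tau_\theta(u)},
\]
and let $\theta^*=\sup\{\theta\in(0,1)\colon J(\theta)<\infty\}$, with $\sup\emptyset=0$. The function $\tau_\theta$ is non-decreasing, and so is $J$. Moreover $\gamma(\tau_\theta(u))=\theta\gamma(u)$, which together with $g(\tau_\theta(u))\ge g(u)$ shows that $\tau_\theta(u)\ge u/\theta$.

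\begin{theorem}\label{thm:limit}
For every distortion $g$,
\[
\lim_{n\to\infty}e_n(\rho_g)=\inf_ne_n^*(\rho_g)=1-\theta^* .
\]
\end{theorem}

\begin{proof}
Fix $\theta$ and write $\tau=\tau_\theta$ and $J=J(\theta)$. Suppose first that $J<\infty$, and use the density $q=H/2+1/(2J\tau)$. By concavity, $g(s)\ge\theta\gamma(u)(s\wedge\tau(u))$ for all $s\ge0$. Hence $Z\ge\theta(A-A')$, where
\[
A=\int\frac{S(u)}u\,\pi(du),\qquad A'=\int\frac{(S(u)-\tau(u))_+}u\,\pi(du).
\]
Here $A$ is the mean of the variables $W_iH(U_i)\le2$, and $\E A=1$. Since $W\le2J\tau(u)$ on $\{U<u\}$, we have $\Var S(u)\le2Ju\tau(u)/n$. The inequality $(x-a)_+\le x^2/(4a)$, with $a=\tau(u)-u\ge(1-\theta)\tau(u)$, gives $\E A'\le J/(2(1-\theta)n)$. By \eqref{eq:lin}, $|Z-1|\le1-\theta+|A-1|+A'+|L|$, and so
\[
e_n\le1-\theta+\frac3{\sqrt n}+\frac J{2(1-\theta)n}.
\]
Together with $e_n\le1$ this shows that $\limsup_ne_n\le1-\theta^*$.

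It remains to prove that $J=\infty$ implies $e_n^*\ge1-\theta$. Put $p(u)=u/\tau(u)$ and fix $\eta\in(0,1)$. We claim that there are levels $u_1>u_2>\cdots$ with $g(u_{i+1})\le\eta g(u_i)$ and $\sum_ip(u_i)=\infty$. Indeed, $\sum_{k\ge1}p(2^{-k})\ge J=\infty$. If the terms do not tend to zero, a sparse subsequence will do. If they do, choose $d$ with $\theta2^d\ge1/\eta$. For large $k$ we have $\tau(2^{-k})\ge2^{d-k}$, hence $g(2^{d-k})\ge\theta2^dg(2^{-k})$. It then suffices to take the large $k$ in a residue class modulo $d$ along which the series diverges.

Consider the staircase loss with levels $u_1,\dots,u_l$ and weights $\pi_i=p(u_i)/P$, where $P=\sum_{i\le l}p(u_i)$. Take any scheme of size $n$. If $n_i\le p(u_i)$, then $q_i=\Prob(\Delta_i>0)\le p(u_i)$, and Jensen's inequality gives
\[
\E g(\Delta_i)\le q_ig(u_i/q_i)=u_i\gamma(u_i/q_i)\le\theta g(u_i).
\]
For such $i$, subadditivity yields $\E g(S_i)\le\E g(\Delta_i)+g(u_{i+1})\le(\theta+\eta)g(u_i)$. The other indices have total weight at most $n/P$. By \eqref{eq:stair}, $\E Z\le\theta+\eta+n/P$. Let $l\to\infty$ and then $\eta\to0$.
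\end{proof}

\begin{remark}
Suppose that
\[
\Bigl(1-\frac{u\varphi(u)}{g(u)}\Bigr)\log\log\frac1u\to b\in[0,\infty]\qquad\text{as }u\to0 .
\]
The first factor is the derivative of $\log\gamma(u)$ with respect to $\log(1/u)$. Hence $\gamma(u\log^x(1/u))/\gamma(u)\to e^{-bx}$ for each $x>0$. Since $\int_0du/(u\log^x(1/u))$ converges exactly when $x>1$, it follows that $\theta^*=e^{-b}$. The limiting error is thus $1-e^{-b}$. Expected Shortfall has $b=0$. The proportional hazard transform $g(u)=u^r\wedge 1$, $0<r<1$, has $b=\infty$. By Karamata's theorem, spectra proportional to $\exp\{b\log(1/u)/\log\log(1/u)\}$ near zero give all intermediate values.
\end{remark}

\section{Sample size and moderate deviations for importance sampling estimators}\label{sec:size}
Fix a distortion $g$ and $\eps\in(0,1)$. The curvature of $g$ between $u$ and $u+hu$ is measured by
\[
\omega(u,h)=(h\wedge1)\,\frac{\varphi(u)-\varphi(u+hu)}{\gamma(u)}=(h\wedge1)\,\frac{m[u,u+hu)}{\gamma(u)} .
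\]
This is non-decreasing and left-continuous in $h$, and at most $h\wedge1$. Let
\[
h_k=\sup\{h\colon\omega(u,h)\le\eps\text{ for all }u\in I_k\}\in[\eps,\infty],\qquad N_k=\frac1{h_k(h_k\wedge1)}\le\eps^{-2}.
\]
Roughly, $h_k$ is the relative fluctuation of the estimated tail that scale $k$ tolerates, and $N_k$ is the number of samples that this requires there. It may be much smaller than one. Curvature can also accumulate over many scales. Call a block $\{k,\dots,l\}$ of consecutive scales \emph{heavy} if $\kappa(2^{-l-1},2^{-k}]>\eps g(2^{-k})$, and let $F\in[1,\infty]$ be the supremum of the number of pairwise disjoint heavy blocks. Define
\[
\Lambda(\eps)=F+\sum_{k\ge0}N_k .
\]

The samplers that attain this size are built from samplers for tail events. Let the loss be $T^{-1}(U)$ on a probability space $(\Omega,P)$ on which $U$ is uniform. If $\mu$ has no atoms, $U$ is simply the tail $T$ evaluated at the loss. For $k\ge0$ let $\nu_k$ be a probability measure on $\Omega$ with $dP=w_k\,d\nu_k$ on $\{U\le2^{-k}\}$. We use the following conditions, with a constant $K\ge1$:
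\begin{align}
\E_{\nu_k}[w_k^2\one\{U\le2^{-k}\}]&\le K4^{-k}\quad\text{for all }k,\tag{A1}\label{A1}\\
w_k\one\{U\le2^{-k}\}&\le K2^{-k}\quad\text{for all }k.\tag{A2}\label{A2}
\end{align}
Condition \eqref{A1} is bounded relative error for tail probabilities, and \eqref{A2} is stronger. The conditional laws $P(\,\cdot\mid U\le2^{-k})$ satisfy both with $K=1$. A \emph{mixture} is the rank sampler given by $\nu=\sum_k\alpha_k\nu_k$ and $W=dP/d\nu$, where $\alpha_k>0$ and $\sum_k\alpha_k=1$. On $\{U\le2^{-k}\}$ we have $W\le w_k/\alpha_k$, $P$-almost surely. Under \eqref{A1} and \eqref{A2}, respectively, this gives
\begin{equation}\label{eq:mix}
\E[W^2\one\{U\le2^{-k}\}]\le K4^{-k}/\alpha_k,\qquad W\one\{U\le2^{-k}\}\le K2^{-k}/\alpha_k .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every distortion $g$, every $\eps\in(0,1)$ and every $n$.

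\textup{(a)} If $\Lambda(\eps)\ge C(n+\eps^{-2})$, there is a loss for which every sampler has $\E Z\le1-\eps/16$.

\textup{(b)} If $n\ge CK\Lambda(\eps)$, then for every loss and every family $\{\nu_k\}$ satisfying \eqref{A1} there is a mixture, not depending on $n$, such that
\[
\E|Z-1|\le C\bigl(\eps+\sqrt{K/n}\bigr).
\]
If \eqref{A2} holds, the same mixture satisfies
\[
\Prob(|Z-1|>C\eps+x)\le3\exp\{-nx^2/(CK^2)\},\qquad x>0 .
\]
\end{theorem}

\begin{corollary}\label{cor:size}
Let $n(\eps,\delta)$ be the smallest $n$, possibly infinite, such that every loss has a sampler with $\Prob(|Z-1|>\eps)\le\delta$. For $0<\delta\le\eps<1/32$,
\[
c\Lambda(32\eps)-\eps^{-2}\le n(\eps,\delta)\le C\bigl(\Lambda(c\eps)+\eps^{-2}\log(1/\delta)\bigr).
\]
\end{corollary}

\begin{proof}
The upper bound is part (b) for the conditional laws. If $\Prob(|Z-1|>\eps)\le\eps$, then $\E Z\ge(1-\eps)^2>1-2\eps$. The lower bound therefore follows from part (a) with $32\eps$ in place of $\eps$.
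\end{proof}

The proof of Theorem \ref{thm:main} rests on three lemmas. The first says that a step of a staircase loss which receives too few samples is underestimated, whatever weights are used.

\begin{lemma}\label{lem:local}
Consider a staircase loss and $n$ samples from any sampler.

\textup{(i)} If $0<v<u_i$, $u_{i+1}\le v/4$ and $n_i\le1/4$, then $B_i\ge\kappa(v,u_i]/(8g(u_i))$.

\textup{(ii)} If $h>0$, $u_{i+1}\le u_i/4$, $n_i\le n/2$ and $n_i\le2^{-13}/(h(h\wedge1))$, then $B_i\ge\omega(u_i,h)/2$.
\end{lemma}

For the upper bound, assume $\Lambda(\eps)<\infty$. The difficulty is that $g$ may be far steeper near zero than at the level being estimated, so that $Z$ need not have small increments. We therefore split off the curvature at much smaller levels. With $g_k(s)=\int_{y>2^{-k-3}}(s\wedge y)\,m(dy)$ we have $Z-1=V-Q$, where
\begin{align*}
V&=\sum_k\int_{I_k}\frac{g_k(S(u))-g_k(u)}{g(u)}\,\pi(du),\\
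Q&=\sum_k\int_{I_k}\frac1{g(u)}\int_{y\le2^{-k-3}}(y-S(u))_+\,m(dy)\,\pi(du)\in[0,1].
\end{align*}
The term $V$ has small increments. The term $Q$ is large only if the sample misses many scales in a row.

There is a set of at most $F$ scales that meets every heavy block. To find it, select a heavy block whose last scale is smallest, keep that scale, discard all blocks containing it, and repeat. The selected blocks are disjoint, so there are at most $F$ steps. Let $\calP$ consist of the elements $j\ge3$ of this set. For $j\in\calP$, let $\Pi_j$ be the sum of $a_k$ over those $k$ for which $j$ is the smallest element of $\calP\cap[k+3,\infty)$. Put $\Pi_j=0$ for $j\notin\calP$, and $N_j'=N_j\vee1$. The next two lemmas concern a rank sampler and numbers $M_k>0$ such that
\begin{equation}\label{eq:M}
\E[W^2\one\{U\le2^{-k}\}]\le n4^{-k}/M_k,\qquad k\ge0 .
\end{equation}

\begin{lemma}\label{lem:V}
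If $M_k\ge2^{j+1-k}N_j$ whenever $j\le k+3$, then $-56\eps\le\E V\le0$.
\end{lemma}

\begin{lemma}\label{lem:Q}
If $\beta>0$ and $M_{j-2}\ge64N_j'+32\beta\Pi_j$ for all $j\in\calP$, then $\E e^{\beta Q}\le e^{6\beta\eps}$.
\end{lemma}

The three lemmas are proved in Section \ref{sec:aux}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) If $\Lambda(\eps)\ge2^{19}(n+\eps^{-2})$, then $F\ge24n$ or $\sum_kN_k>3\cdot2^{16}(n+\eps^{-2})$.

In the first case, order $24n$ disjoint heavy blocks and keep every third. This gives $8n$ intervals $(v_i,u_i]$ with $\kappa(v_i,u_i]>\eps g(u_i)$ and $u_{i+1}\le v_i/4$. Take the staircase loss with levels $u_i$ and equal weights. For any sampler, at least half of the indices have $n_i\le1/4$. For these, $B_i\ge\eps/8$ by Lemma \ref{lem:local}(i). Hence $\E Z\le1-\eps/16$.

In the second case there are scales $k_1<\dots<k_l$, congruent modulo $3$, with $N_{k_i}>0$ and $N:=\sum_iN_{k_i}\ge2^{16}(n+\eps^{-2})$. Choose $u_i\in I_{k_i}$ with $\omega(u_i,2h_{k_i})>\eps$. Then $u_{i+1}\le u_i/4$. Take the staircase loss with weights $\pi_i=N_{k_i}/N$. For any sampler, the indices with $n_i>2^{-15}N_{k_i}$ have total weight at most $2^{15}n/N$. At most one index has $n_i>n/2$, and its weight is at most $\eps^{-2}/N$. The remaining indices have weight at least $1/2$, and Lemma \ref{lem:local}(ii) applies to them with $h=2h_{k_i}$. Hence $\E Z\le1-\eps/4$.

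(b) Choose mixture weights that satisfy
\begin{equation}\label{eq:alpha}
\begin{split}
\alpha_k\ge{}&\frac1{192\Lambda(\eps)}\Bigl(\sum_{j\le k+3}2^{j+1-k}N_j+64N'_{k+2}\one\{k+2\in\calP\}\Bigr)\\
&+\frac18\bigl(\tilde a_k+\Pi_{k+2}+2^{-k-1}\bigr).
\end{split}
\end{equation}
This is possible because the two brackets, summed over $k$, are at most $96\Lambda(\eps)$ and $4$. By \eqref{eq:mix}, condition \eqref{eq:M} holds with $M_k=n\alpha_k/K$. If $n\ge192K\Lambda(\eps)$, Lemmas \ref{lem:V} and \ref{lem:Q} apply with $\beta=n/(256K)$. Thus
\[
|\E V|\le56\eps,\qquad\E Q\le6\eps,\qquad\Prob(Q>6\eps+x)\le e^{-\beta x}\one\{x\le1\}\le e^{-\beta x^2}.
\]
For $u\in I_k$, the slope of $g_k$ is at most $\gamma(2^{-k-3})\le8\gamma(u)$. Replacing $W_i$ by zero therefore lowers $V$ by an amount between $0$ and $8W_iH(U_i)/n$. Since $H\le2^{k+1}\tilde a_k$ on $I_k$ and $\alpha_k\ge\tilde a_k/8$, it follows from \eqref{eq:mix} that
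\[
\E(WH(U))^2\le\sum_k4K\tilde a_k^2/\alpha_k\le64K,
\]
and that $WH(U)\le16K$ under \eqref{A2}. Both claims now follow from \eqref{eq:conc} and $|Z-1|\le|V-\E V|+56\eps+Q$.
\end{proof}

The loss enters \eqref{eq:alpha} only through the shares $a_k$, and only lower bounds on $\alpha_k$ are used. It is therefore enough to know the shares up to a constant factor. The following examples show the range of the theorem.

\begin{remark}[Expected Shortfall]
Here $\kappa=\delta_p$, so $F=1$. If $p\in I_k$, then $N_j=0$ for $j<k$ and $h_j\ge2^{j-k-2}$ for $j\ge k+2$. Hence $\Lambda(\eps)\le2\eps^{-2}+3$, and $C\eps^{-2}\log(1/\delta)$ samples suffice for all levels $p$ and all losses with finite mean.
\end{remark}

\begin{remark}[The Wang transform]
Let $0<a<1$ and suppose that $\varphi$ is smooth near zero with
\[
-u\varphi'(u)/\varphi(u)\asymp(\log(1/u))^{a-1},\qquad u\to0 .
\]
Constants in this remark depend on $g$. Put $k_\eps=\eps^{-1/(1-a)}$. For small $u$,
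\[
g(u)-u\varphi(u)=\kappa(0,u]\le C(\log(1/u))^{a-1}g(u).
\]
Thus $u\varphi(u)\sim g(u)$, and every heavy block starts at a scale below $Ck_\eps$, so that $F\le Ck_\eps$. For large $k$ and $u\in I_k$ we have $\omega(u,h)\asymp k^{a-1}h^2$ if $h\le1$, and $\omega(u,h)\le Ck^{a-1}\log(1+h)$ if $h\le2^{k/2}$. Apart from a bounded number of scales, it follows that $N_k\asymp k^{a-1}/\eps$ for $k\le ck_\eps$, and that
\[
N_k\le C\exp\{-c(k/k_\eps)^{1-a}\}+2^{-k/2}
\]
for larger $k$. Summation gives $\Lambda(\eps)+\eps^{-2}\asymp\eps^{-1/(1-a)}+\eps^{-2}$. By Theorem \ref{thm:main},
\[
e_n=O(n^{-1/2})\ \text{ if }a\le\tfrac12,\qquad e_n\asymp n^{-(1-a)}\ \text{ if }a>\tfrac12 .
\]
The Wang transform with parameter $\lambda>0$ has $\varphi(u)=\exp\{\lambda z_u-\lambda^2/2\}$, where $z_u$ is the upper $u$-quantile of the standard normal law. Then $-u\varphi'(u)/\varphi(u)\sim\lambda(2\log(1/u))^{-1/2}$, which is the critical case $a=1/2$.
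\end{remark}

\begin{remark}[Bounded variance is not enough]
Fix $r\in(0,1)$ and let $g(u)=\min\{p^{r-1}u,u^r,1\}$ with $p$ small. On scales inside $(p,1/2)$ we have $\omega(u,h)\asymp h^2$ for $h\le1$, so $N_k\asymp1/\eps$ for small $\eps$. The scales below $p$ behave as for Expected Shortfall, and $F\le1+\log_2(1/p)$. Hence $\Lambda(\eps)+\eps^{-2}\asymp\eps^{-1}\log(1/p)+\eps^{-2}$, with constants depending on $r$. The required sample size diverges in the rare event limit $p\to0$, although $n\Var L\le2$ can be achieved for every $p$ and every loss.
\end{remark}

So far the least favorable loss has depended on $n$. We now fix the loss and ask whether any sampler yields the MDP. Consider the power distortions
\begin{equation}\label{eq:power}
g(u)=(u/p)^r\wedge1,\qquad0<r<1,\quad0<p\le1,
\end{equation}
which are used in \cite{BW} and include the proportional hazard transform. For $N\ge0$, let $A_N$ be the sum of all the shares $a_k$ except the $N$ largest.

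\begin{theorem}\label{thm:mdp}
Let $g$ be given by \eqref{eq:power}, and suppose that $\{t\ge 0\colon T(t)=p\}$ has Lebesgue measure zero. The following are equivalent.

\textup{(i)} For some sampler, $\{\sqrt n(\rho_g(T_n^w)-\rho_g(T))\}$ is tight.

\textup{(ii)} For some sampler and some $\sigma^2\in[0,\infty)$, this sequence converges in law to $N(0,\sigma^2)$, and $\{\rho_g(T_n^w)-\rho_g(T)\}$ satisfies the MDP with variance $\sigma^2$.

\textup{(iii)} $\sum_NA_N^2<\infty$.
\end{theorem}

For example, if $T(t)=(t\log^bt)^{-1/r}$ for large $t$, the risk is finite exactly when $b>1$, and then $a_k\asymp k^{-b}$ for large $k$. The MDP can be achieved for $b>3/2$. For $1<b\le3/2$ no sampler is even $\sqrt n$-consistent.

The proof uses a moment bound for the remainder in \eqref{eq:lin}, which is established in Section \ref{sec:aux}.

\begin{lemma}\label{lem:rem}
Under the hypotheses of Theorem \ref{thm:mdp}, consider a mixture of the conditional laws such that $\alpha_k\ge\tilde a_k/4$ and
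\[
\Psi(x):=\sum_ka_k\min\{1,x^2/\alpha_k\}=o(x)\qquad\text{as }x\to0 .
\]
Then $\|1+L-Z\|_q=o(\sqrt{q/n})$ whenever $q=q_n\ge2$ and $q/n\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mdp}]
Constants may depend on $g$, the loss and the sampler. Clearly (ii) implies (i).

Assume (iii), and let $K_j=\#\{N\ge0\colon A_N>2^{-j/2}\}$. Then $\sum_j2^{-j}K_j<\infty$, so there are positive numbers $c_j\uparrow\infty$ with $\sum_jc_j2^{-j}K_j\le1/4$. Let $\emptyset=E_0\subset E_1\subset\cdots$ be such that $E_j$ indexes $K_j$ largest shares. Choose positive mixture weights with
\[
\alpha_k\ge\tilde a_k/4+\sum_{j\colon k\in E_j}c_j2^{-j}.
\]
The scales in $E_j\setminus E_{j-1}$ have total share at most $2^{(1-j)/2}$, and every scale with $a_k>0$ lies in some $E_j$. Hence
\[
\frac{\Psi(x)}x\le\sqrt2\sum_{j\ge1}\min\Bigl\{\frac{2^{-j/2}}x,\frac{x2^{j/2}}{c_j}\Bigr\}.
\]
By comparison with two geometric series, the terms with $j\ge j_0$ sum to at most $Cc_{j_0}^{-1/2}$. Each of the other terms vanishes as $x\to0$. Thus $\Psi(x)=o(x)$ and Lemma \ref{lem:rem} applies. By \eqref{eq:mix}, $WH(U)\le8$, so $L$ is a centered mean of bounded variables and satisfies the central limit theorem and the MDP. Taking $q=2$ in the lemma transfers the central limit theorem to $Z-1$. Taking $q=\lambda_n^2$ gives, for every $\eta>0$,
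\[
\frac1{\lambda_n^2}\log\Prob\Bigl(|1+L-Z|>\frac{\eta\lambda_n}{\sqrt n}\Bigr)\le\log\frac{\|1+L-Z\|_q}{\eta\sqrt{q/n}}\to-\infty .
\]
This is exponential equivalence, and (ii) follows.

Now assume (i) for a sampler $(X,W)$. Choose $\eta\in(0,1)$ and an integer $d\ge 1$ with $\eta^{1-r}+2^{(1-d)r}\le1/52$. Put $t_k=T^{-1}(2^{-k})$ and $\beta_k=\Prob(t_k<X\le t_{k+d})$, so that $\sum_k\beta_k\le d$. Let
\[
\calA_n=\{k\colon2^{-k}\le p,\ n\beta_k\le\eta\},\qquad s_n=\sum_{k\in\calA_n}a_k .
\]
Suppose that $u=T(t)\in I_k$ with $k\in\calA_n$. Then $t_k\le t<t_{k+d}$. The variable $\Delta=T_n^w(t)-T_n^w(t_{k+d})$ has mean at most $u$ and is non-zero with probability at most $\eta$. By subadditivity and H\"older's inequality,
\[
\E g(T_n^w(t))\le\E(\Delta/p)^r+g(2^{-k-d})\le(\eta^{1-r}+2^{(1-d)r})g(u)\le g(u)/52 .
\]
Write $Z=Z'+Z''$, where $Z'$ is the contribution of all such $t$. If $s_n>0$, Markov's inequality gives $\Prob(Z'\ge s_n/2)\le1/26$. As in \eqref{eq:lin}, $Z''\le1-s_n+L''$, where $L''$ is a centered mean of independent copies of a non-negative variable with mean at most one. By \eqref{eq:feige},
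\[
\Prob(Z<1-s_n/2+1/n)\ge1/26 .
\]
Tightness therefore forces $s_n\le C/\sqrt n$, where we may take $C\ge1$. Let $K_j'$ be the number of scales outside $\calA_{2^j}$. Since $\sum_k\beta_k<\infty$, we have $\sum_j2^{-j}K_j'<\infty$. Moreover $A_{K_j'}\le s_{2^j}\le C2^{-j/2}$, so at most $K_j'$ indices $N$ satisfy $A_N>C2^{-j/2}$. Hence $\sum_NA_N^2\le2C^2\sum_j2^{-j}K_j'<\infty$.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Write $u=u_i$ and $u'=u_{i+1}$, and let $b$ be as in \eqref{eq:jensen} for $S=S_i$.

(i) We have $\Prob(\Delta_i>0)\le1/4$ and, by Markov's inequality, $\Prob(S_{i+1}\ge v/2)\le1/2$. Hence $\Prob(S_i<v/2)\ge1/4$, and $b(y)\ge y/8$ for $y\in(v,u]$. The claim follows from \eqref{eq:jensen}.

(ii) By \eqref{eq:jensen} it suffices to show that $b(y)\ge(h\wedge1)u/2$ for $y\in[u,u+hu)$. If $h\ge1/32$, the hypothesis implies $n_i\le1/(4(1+h))$. Then
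\[
b(y)\ge\E[(\Delta_i-y)\one\{\Delta_i>0\}]\ge u-u'-yn_i\ge u/2 .
\]

Let $h<1/32$. The number $Y$ of samples at $x_i$ is binomial with success probability $q=n_i/n\in(0,1/2]$. Conditioning on which samples fall at $x_i$ gives
\[
\E[S_i\mid Y]-u=\frac{Y-n_i}n\Bigl(\frac{u-u'}q-\frac{u'}{1-q}\Bigr),
\]
and the bracket is at least $u/(2q)$. Put $s=\Var Y\in[n_i/2,n_i]$. The fourth central moment of $Y$ is at most $3s^2+s$, so H\"older's inequality yields $\E|Y-n_i|\ge s/\sqrt{3s+1}$. Consequently,
\[
\E(S_i-u)_+=\frac12\E|S_i-u|\ge\frac u{4n_i}\E|Y-n_i|\ge\frac u{8\sqrt{3n_i+1}} .
\]
Since $n_i\le2^{-13}h^{-2}$ and $1\le2^{-10}h^{-2}$, we have $3n_i+1\le2^{-8}h^{-2}$. The right-hand side is therefore at least $2hu$, and $b(y)\ge2hu-(y-u)\ge hu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:V}]
Fix $u\in I_k$. Put $a=2^{-k}/M_k$ and $\ell(x)=\max\{a,\sqrt{ax}\}$. Let $x\in I_j$ with $j\le k+3$, and $h=\ell(x)/x$. Then
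\[
h(h\wedge1)=a/x\le2^{j+1-k}/M_k\le1/N_j ,
\]
so $h\le h_j$ and $\omega(x,h)\le\eps$. In other words,
\[
m[x,x+\ell(x))\le\eps\gamma(x)\ell(x)/a .
\]
This is trivial for $x>1$, so it holds for all $x\ge2^{-k-3}$. For such $x$ we also have $\gamma(x)\le2^{k+3}g(u)$. Covering an interval $[v,v')$ with $v\ge2^{-k-3}$ by consecutive windows $[x,x+\ell(x))$, we obtain
\begin{equation}\label{eq:window}
m[v,v')\le2^{k+3}\eps g(u)\,\frac{v'-v+\ell(v')}a .
\end{equation}

For $s\ge0$ and $d=|s-u|$, consider
\begin{align*}
R(s)&=g_k(u)+\varphi(u)(s-u)-g_k(s)\\
&=\int_{y\ge u}(s-y)_+\,m(dy)+\int_{2^{-k-3}<y<u}(y-s)_+\,m(dy).
\end{align*}
This is non-negative and at most $d\,m[v,v')$, where $[v,v')$ is $[u,s)$ or $[s\vee2^{-k-3},u)$. In both cases $v'-v\le d$ and $\ell(v')\le\ell(u+d)\le2a+\sqrt{au}+d$. By \eqref{eq:window},
\[
R(s)\le2^{k+3}\eps g(u)\bigl(2d^2/a+2d+d\sqrt{u/a}\bigr).
\]
Now take $s=S(u)$. Then $\E d\le2u$, and $\E d^2\le2^{-k}a$ by \eqref{eq:M}. The bracket thus has mean at most $(2+4+1)2^{-k}$. Hence $0\le g_k(u)-\E g_k(S(u))\le56\eps g(u)$. Divide by $g(u)$ and integrate with respect to $\pi$.
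\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Q}]
We first bound the mass of a single scale. Let $h=h_j\wedge1$, so that $h^{-2}=N_j'$. Every compact subinterval of $I_j$ is covered by at most $2/h$ windows $[x,x+hx)$ with $x\in I_j$. Each has $m$-measure at most $\eps\gamma(x)/h\le2^{j+1}\eps g(2^{-j})/h$. Therefore
\begin{equation}\label{eq:scale}
\kappa(I_j)\le2^{-j}m(I_j)\le4\eps N_j'g(2^{-j}).
\end{equation}

Say that $j\in\calP$ \emph{fails} if $n^{-1}\sum_iW_i\one\{U_i\in I_{j-2}\}<2^{-j}$, the threshold being half of the mean. For $G\subset\calP$ write $N'(G)=\sum_{j\in G}N_j'$ and $\Pi(G)=\sum_{j\in G}\Pi_j$. The variable
\[
Y=\sum_{j\in G}2^{j-1}M_{j-2}W\one\{U\in I_{j-2}\}
\]
has mean $M=\sum_{j\in G}M_{j-2}$, and $\E Y^2\le4nM$ by \eqref{eq:M}. If every element of $G$ fails, then $\bar Y\le M/2$. By \eqref{eq:lower},
\begin{equation}\label{eq:fail}
\Prob(\text{every }j\in G\text{ fails})\le e^{-M/32}\le e^{-2N'(G)-\beta\Pi(G)}.
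\end{equation}

Call a non-empty set of consecutive elements of $\calP$ a \emph{segment}, and a maximal segment of failing elements a \emph{run}. Let $u\in I_k$. If $j\in\calP$, $j\ge k+3$, does not fail, then $S(u)\ge2^{-j}$, because $I_{j-2}\subset(0,u)$. The inner integral in the definition of $Q$ is therefore at most the $\kappa$-mass of the scales from $k+3$ up to, but excluding, the first such $j$. If there is no such $j$, all scales from $k+3$ on are counted. A block of scales $\ge k+3$ that avoids $\calP$ is not heavy, so its mass is at most $\eps g(u)$. By monotone convergence this also holds for an infinite block.

If $\calP\cap[k+3,\infty)$ is empty, or its smallest element does not fail, the inner integral is thus at most $\eps g(u)$. If that element lies in a run $G$, the scales in question consist of elements of $G$ and at most $|G|+1$ blocks avoiding $\calP$. By \eqref{eq:scale}, the inner integral is then at most $(\eps+5\eps N'(G))g(u)$. It never exceeds $g(u)$. Hence
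\[
Q\le\eps+\sum_{\text{runs }G}y_G,\qquad y_G=\Pi(G)\min\{1,5\eps N'(G)\}.
\]

Write $e^{\beta y_G}=1+(e^{\beta y_G}-1)$ and expand the product over the runs. The result is at most the sum, over all families of disjoint segments, of $\prod_G(e^{\beta y_G}-1)$ times the indicator that all elements of these segments fail. Applying \eqref{eq:fail} to the union of each family, we get
\begin{align*}
\E e^{\beta(Q-\eps)}&\le\prod_{\text{segments }G}\bigl(1+(e^{\beta y_G}-1)e^{-2N'(G)-\beta\Pi(G)}\bigr)\\
&\le\exp\Bigl\{\beta\sum_{\text{segments }G}y_Ge^{-2N'(G)}\Bigr\},
\end{align*}
where the last step uses $e^{\beta y_G}-1\le\beta y_Ge^{\beta\Pi(G)}$. Since $N'(G)\ge|G|$, each term of the sum is at most $5\eps\Pi(G)e^{-|G|}$. A given $j$ belongs to at most $l$ segments of cardinality $l$, and $\sum_j\Pi_j\le1$. The sum is therefore at most $5\eps\sum_{l\ge1}le^{-l}\le5\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rem}]
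Constants may depend on $g$, the loss and the mixture. Put $x=\sqrt{q/n}$ and $\xi(u)=S(u)/u-1$. Then $1+L-Z=\int R(u)\,\pi(du)$, where
\[
R(u)=1+\frac{u\varphi(u)}{g(u)}\xi(u)-\frac{g(S(u))}{g(u)}\ge0 .
\]
Concavity and monotonicity of $g$ give $R(u)\le|\xi(u)|$. Let $d(u)=\min\{1/2,|u-p|/u\}$, which is positive $\pi$-almost everywhere by hypothesis. If $|\xi(u)|\le d(u)$, then $S(u)$ and $u$ lie on the same side of $p$, and Taylor's formula gives $R(u)\le C\xi(u)^2$. Consequently,
\[
R(u)\le C\min\{|\xi(u)|,\xi(u)^2/d(u)\}.
\]

For $u\in I_k$, the variable $W\one\{U<u\}/u$ has mean one and is at most $2/\alpha_k$ by \eqref{eq:mix}. If $\alpha_k\ge x^2$, then \eqref{eq:bern} yields $\|\xi(u)\|_{2q}\le Cx/\sqrt{\alpha_k}$. We have $d=1/2$ on all but finitely many scales, and the exceptional scales satisfy $\alpha_k\ge x^2$ once $x$ is small. By Minkowski's inequality, their contribution to $\|1+L-Z\|_q$ is at most
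\[
C\int\min\{x,x^2/d(u)\}\,\pi(du),
\]
which is $o(x)$ by dominated convergence. The other scales with $\alpha_k\ge x^2$ contribute at most $C\sum_{\alpha_k\ge x^2}a_kx^2/\alpha_k\le C\Psi(x)=o(x)$.

Let $E$ be the union of the scales with $\alpha_k<x^2$, so that $\pi(E)\le\Psi(x)$. On $E$ we use $R(u)\le1+S(u)/u$. The integral $\int_ES(u)u^{-1}\pi(du)$ is a mean of independent copies of a variable that has expectation $\pi(E)$ and lies between $0$ and $WH(U)\le8$. By \eqref{eq:bern}, the contribution of $E$ is at most
\[
2\Psi(x)+C\bigl(x\sqrt{\Psi(x)}+x^2\bigr)=o(x).\qedhere
\]
\end{proof}

\end{document}
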